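# Who Should Own Which Plants? Optimal Technology Portfolios in Supply Function Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which division of an industry's plants among $N$ firms gives the lowest prices? We study pure-strategy competition in supply schedules with inelastic random demand, a price cap, and divisible capacity. For a fixed finite set of technologies and a positive Lipschitz demand density, we solve the problem to leading order in $N$. The lowest expected markup is asymptotic to $V/N$, where $V$ is the value of an explicit finite program, and technology-specific capacity caps attain it. With two technologies, either equal division or complete specialization is asymptotically optimal, and a factor-of-four rule says which. We also obtain results for every $N$. In duopoly, equal division is optimal for all merit orders exactly when the demand density satisfies one inequality, which holds for nonincreasing densities. With three or more firms it can be beaten even under uniform demand. Under uniform demand and in ex post equilibrium, $N$ well-chosen firms can, for suitable merit orders, be as competitive as order $N^2$ identical firms, and no larger order is possible.

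## 1. Introduction

A government that breaks up a generator must decide how many firms to create and which plants each receives. The first decision is well studied. Green and Newbery (1992), for example, compared the British duopoly with a market of five identical firms. For the second, the natural default is to give every firm the same share of every technology. This minimizes concentration and makes all firms compete at every level of demand.

Fioretti, He and Tamayo (2026) show why the second decision matters. When firms own several technologies, a transfer of capacity can raise concentration and lower prices. They prove this for a duopoly with two technologies. They leave open how to rank ownership structures with many firms and technologies, and they call for a screen that combines ownership with costs and capacities.

This paper asks for the best ownership structure. The question is hard because equilibria with asymmetric portfolios can rarely be computed. We avoid computing them. Two inequalities, obtained by moving a thin slice of a firm's offers up or down the stack, constrain every equilibrium of every structure. We then construct equilibria that meet the resulting bounds.

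Our main results concern markets with finitely many technologies and many firms. Markups arise just before the market runs out of a technology. Their size depends on the gap to the next cost level and on how much the *owners of that technology* hold at or below its cost. Summing over technologies gives an index that bounds the expected markup in every pure equilibrium, with a relative error that vanishes as firms become small (Proposition 1). Minimizing the index solves the ownership problem to leading order in the number of firms (Proposition 2).

The solution often rejects the default. When a small technology precedes a large cost gap, its owners should hold nothing else, even if the remaining firms must then be large. With two technologies, specialization is optimal exactly when the expensive technology's probability-weighted cost gap, per unit of capacity, is at least four times the cheap technology's (Proposition 3).

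We then turn to a fixed number of firms and arbitrary merit orders. For duopoly we find the exact condition on demand under which equal division is always optimal (Proposition 4). Uniform demand satisfies it. Yet under uniform demand the conclusion fails for every $N\ge3$. Among ex post equilibria, the largest possible reduction of the markup relative to equal division is a factor of order $N$ (Proposition 5).

**Related literature.** The model is that of Klemperer and Meyer (1989), with the capacity constraints and price cap of Holmberg (2007, 2008). The equilibrium of identical firms is known in closed form (Rudkevich, Duckworth and Rosen, 1998; Holmberg, 2008; Newbery, 2008). Anderson and Hu (2008) study the characterization and computation of asymmetric equilibria. Our two inequalities, and the unit-by-unit expression for profit that we use, are versions of the optimal-offer analysis of Anderson and Philpott (2002).

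The closest work compares particular structures. Fioretti, He and Tamayo show that moving high-cost capacity between two identical firms raises prices. They also give an example in which the ranking of specialized and diversified duopolies depends on demand. Fabra and Llobet (2024) find, in a multi-unit auction, that diversified firms compete harder than specialized ones. Acemoglu, Kakhbod and Ozdaglar (2017) and Bahn, Samano and Sarkis (2021) study the ownership of renewables. Green (1996) evaluates divestitures with linear schedules, and Federico and López (2013) choose the best divestiture by a dominant firm facing a fringe. We optimize over all divisions of the industry, with unrestricted nondecreasing schedules. Our limit program resembles fixed-order scheduling (Bosman et al., 2019), and the ratio that governs it is the one in Smith's (1956) rule.

Section 2 sets up the model. Section 3 solves the many-firm problem, and Section 4 treats any number of firms. Section 5 discusses policy and scope, and Section 6 concludes. All proofs are in the Appendix.

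## 2. Framework

**Setup.** An industry has capacity $K$. Its *merit order* $c:(0,K]\to[0,\bar p)$ is its nondecreasing marginal cost. A fringe supplies any amount at the cap $\bar p$ and is dispatched last. Demand $D\ge 0$ is inelastic, with a density $f$ that is continuous and positive on $[0,K]$. Demand may also exceed $K$. We call $(c,\bar p,f)$ a *market*.

An *ownership structure* divides the capacity among $N\ge2$ firms. Every unit keeps its cost. Firm $i$ has capacity $K_i$, nondecreasing marginal cost $c_i$, and total cost $C_i$.

Before demand is known, firm $i$ offers its $z$-th unit at $b_i(z)\in[0,\bar p]$, with $b_i$ nondecreasing. This is the inverse of its supply schedule. Units are dispatched in order of their offers, and all receive the marginal offer. Ties may be broken by any rule that makes each firm's output nondecreasing in demand. We write $P(D)$ for the price and $q_i(D)$ for firm $i$'s output.

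**Definition 1. Equilibrium.** An *equilibrium* is a pure-strategy Nash equilibrium in expected profits. It is *ex post* if each firm's offers are optimal at almost every demand.

Fioretti, He and Tamayo study ex post equilibria. These are equilibria for every $f$, so all our bounds apply to them.

The competitive price $c(D)$ does not depend on ownership. Minimizing the expected price therefore means minimizing the *expected markup*

$$M=\int_0^K\big(P(D)-c(D)\big)f(D)\,dD .$$

**Equal division.** Suppose each firm receives $1/N$ of the capacity at every cost. The symmetric ex post equilibrium solves $DP'=(N-1)(P-c)$ with $P(K)=\bar p$:

$$P^e(D)=\bar p\,(D/K)^{N-1}+(N-1)D^{N-1}\int_D^K c(x)\,x^{-N}dx. \tag{1}$$

This is our benchmark. Integrating the differential equation gives

$$\int_0^K(P^e-c)\,dD=\frac1N\int_0^K(\bar p-c)\,dD. \tag{2}$$

## 3. The Optimal Allocation with Many Firms

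Throughout this section the market is fixed, $f$ is Lipschitz on $[0,K]$, and there are $T$ technologies. Their costs are $c_1<\dots<c_T<c_{T+1}=\bar p$ and their capacities are $\kappa_t>0$. Let $Q_t=\kappa_1+\dots+\kappa_t$, with $Q_0=0$, and define

$$w_t=f(Q_t)\,(c_{t+1}-c_t).$$

The weight $w_t$ is the cost gap after technology $t$, multiplied by the density of demand where that technology runs out.

### 3.1 A Screen for Market Power

Firm $i$ holds $k_{it}$ of technology $t$, and $z_{it}=k_{i1}+\dots+k_{it}$ at or below its cost. Define

$$x_t=\max\{z_{it}:k_{it}>0\},\qquad H=\sum_{t=1}^T w_t\,x_t. \tag{3}$$

The maximum runs only over owners of technology $t$. Let $\bar x=\max_iK_i=\max_t x_t$.

**Proposition 1. The screen.**

1. *There is a constant $L$, depending only on the market, such that every equilibrium of every ownership structure, with any number of firms, satisfies $M\le(1+L\bar x)H$.*
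2. *Fix a structure with index $H$, and split each firm into $n$ identical firms. For large $n$ an equilibrium exists, and every equilibrium satisfies $nM=H+O(n^{-1/2})$.*

*Proof.* See Appendix A.2. □

To see the logic, consider the firm that sells the last unit of technology $t$. It could move that unit forward in the stack and earn the prevailing markup in more states. The cost is a lower price on its inframarginal output. That output is at most $x_t$, and the price range at stake is about $c_{t+1}-c_t$. So the markup accumulated on technology $t$ cannot much exceed $w_tx_t$.

A large firm that owns only cheaper plants does not enter this bound. To exploit the gap, it would have to withhold a unit while all of technology $t$ is being dispatched. That is too costly when firms are small relative to technologies.

### 3.2 Optimal Ownership

For $x\in\mathbb R_+^T$, define the portfolios that respect the caps $x$:

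$$\mathcal K(x)=\{k\in\mathbb R_+^T:\ k_1+\dots+k_t\le x_t\ \text{ whenever } k_t>0\}.$$

Let

$$V=\min\Big\{\textstyle\sum_t w_tx_t:\ (\kappa_1,\dots,\kappa_T)\in\operatorname{conv}\mathcal K(x)\Big\}. \tag{4}$$

The constraint says that a unit mass of firms can hold the whole industry within the caps. The program is finite-dimensional and contains no equilibrium condition.

**Proposition 2. Optimal ownership.** *There is a constant $L$, depending only on the market, with the following properties.*

1. *For every $N$, every equilibrium of every structure with $N$ firms satisfies*
$$M\ge V/N-LN^{-3/2}.$$
2. *For all large $N$, there is a structure with $N$ firms and at most $T$ distinct portfolios that has an equilibrium dispatching plants in merit order. Every equilibrium of this structure satisfies*
$$M\le V/N+LN^{-2}.$$

*Proof.* See Appendix A.3. □

Part 1 allows firms of any size, inefficient dispatch, and any pattern of withholding. None of these improves on (4) to leading order. Part 2 shows that the lowest markup requires no loss of productive efficiency.

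Call a structure *asymptotically optimal* if its equilibria have $NM\to V$. The form of the solution depends on the ratios $r_t=w_t/\kappa_t$.

**Proposition 3. Diversification or specialization.**

1. *If $r_1\ge\dots\ge r_T$, or if $T=2$ and $r_2\le4r_1$, then $V=\sum_t w_tQ_t$. Equal division is asymptotically optimal.*
2. *If $r_{t+1}\ge4r_t$ for every $t<T$, then $V=\big(\sum_t\sqrt{w_t\kappa_t}\big)^2$. It is asymptotically optimal for each firm to own one technology, with technology $t$ divided equally among a number of firms proportional to $\sqrt{w_t\kappa_t}$.*
3. *If $r_{t+1}>4r_t$ for some $t<T$, equal division is not asymptotically optimal.*

*Proof.* See Appendix A.4. □

Parts 1 and 2 settle the two-technology case. The next example shows the same forces with seven firms.

**Example 1: Specialization lowers the average price.** Take the costs used by Fioretti, He and Tamayo, $(c_1,c_2,\bar p)=(0,1,2)$. Let $(\kappa_1,\kappa_2)=(10,2)$, with demand uniform on $[0,12]$. Then $r_2=5r_1$.

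Give two cheap units to each of five firms, and one expensive unit to each of two firms. The former supply $2p^{1/4}$ on $[0,1]$, and the latter supply $p-1$ on $[1,2]$. By Lemma A.2(c), this is an ex post equilibrium. Its average price is $5/12$. By (2), equal division among seven firms gives $3/7$, which is higher, although its Herfindahl index is lower. In both cases $M=H$ exactly.

## 4. The Role of Diversification with Any Number of Firms

We now fix $N$ and allow any merit order, including continuous ones.

### 4.1 Two Firms

**Proposition 4. Duopoly.** *Fix $K$, $\bar p$ and $f$, and let $N=2$. The benchmark (1) has the lowest expected price among all ownership structures and equilibria, for every merit order, if and only if*

$$x^2f(x)\le2\int_0^xD\,f(D)\,dD\qquad\text{for all }x\in(0,K]. \tag{5}$$

*In particular, this holds if $f$ is nonincreasing. If (5) fails, there is a merit order with two technologies for which an unequal division has an ex post equilibrium with a strictly lower expected price.*

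*Proof.* See Appendix A.5. □

The proof shows that no duopoly can lower $\int_0^DP$ below its benchmark value, for any $D$. Unequal portfolios can thus lower prices at some demands only by raising them at lower demands. Condition (5) says exactly when this exchange cannot help consumers.

### 4.2 How Much Can Ownership Achieve?

Let demand be uniform on $[0,K]$. Let $\bar M$ be the markup that would result if the price always equaled the cap. By (2), equal division gives $M=\bar M/N$ for every merit order. The ratio $\bar M/M$ is therefore the number of identical firms that would deliver the same average price.

Let $\nu(N)$ be the supremum of $\bar M/M$ over merit orders, caps, structures with $N$ firms, and ex post equilibria.

**Proposition 5. The effective number of competitors.** *We have $\nu(2)=2$, and $\nu(N)>N$ for every $N\ge3$. For every $N\ge2$,*

$$\frac{N^2}{24}\le\nu(N)\le2N^2+3N+2.$$

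*Proof.* See Appendix A.6. □

Under uniform demand, the general optimality of equal division is thus special to two firms. The quadratic lower bound comes from the following structure.

**Example 2: A ladder of peaking firms.** Let $J=\lfloor N/4\rfloor$. Each of $N-2J$ firms owns one unit of zero-cost capacity. For $t=3,\dots,J+2$, two firms each own $(2t+1)/(2t^2)$ units at cost $t^2$. The cap is $(J+3)^2$.

Each pair sets the price between its own cost and the next. The pairs are small, so they withhold little. Together they keep supply just elastic enough that no baseload firm gains by withholding.

## 5. Discussion

**Diagnosing market power.** The index $H$ uses costs, holdings, and the demand density at $T$ points. It requires no bid data or simulation. By Proposition 1, it ranks any two structures with different indices once their firms are split finely enough.

**Capacity caps.** Program (4) yields a cap for each technology: a firm may own technology $t$ only if it holds at most about $x_t/N$ at or below that cost. The optimal caps can be much tighter for owners of peaking plants than for owners of baseload.

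**Divestitures.** Minimizing concentration can be far from optimal. Take $\kappa_1=1$, $\kappa_2=\varepsilon$ and $w_1=\varepsilon^2w_2$, and let $N\to\infty$. For small $\varepsilon$, the structure in Proposition 3.2 has about $\varepsilon$ times the markup of equal division and about $\varepsilon^{-1/2}$ times its Herfindahl index.

**Scope.** All results concern pure strategies and inelastic demand. We construct equilibria for the structures we recommend, but claim neither existence for every structure nor uniqueness. The constants in Section 3 depend on the technologies, so those results do not cover continuous merit orders. The ceiling in Proposition 5 is for ex post equilibria. The exact optimum for a given market with finite $N\ge3$ remains open.

## 6. Conclusion

With finitely many technologies and many firms, the price-minimizing allocation of plants is given, to leading order, by a finite program. The relevant quantity is the inframarginal capacity held by the owners of each technology. Making firms identical is optimal in duopoly under condition (5). With more firms, separating peaking plants from baseload can be far more effective than equalizing shares.

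## A. Theoretical Appendix

### A.1 Preliminaries and Lemmas

**Notation.** Take $P$ right-continuous on $[0,K]$, with $P(K)=\bar p$. The outputs $q_i$ are nondecreasing and sum to $D$, so they are Lipschitz. Write $\theta_i=q_i'$ and $R_i=D-q_i$. Let $c_i^-$ and $c_i^+$ be the left and right limits of firm $i$'s marginal cost. Put $m_i=P-c_i^-(q_i)$ when $q_i>0$, and $m_i=0$ otherwise. In Section 3's setting, a single subscript $t$ on $c$ denotes a technology. Implied constants depend only on the market unless stated otherwise.

**Ties.** In evaluating a deviation, we may order tied offers as we please. At a tied price $p$, the best order for firm $i$ puts its units with cost below $p$ first and its units with cost above $p$ last. The firm approaches the payoff of this order by replacing its offers $b$ with $(1-\varepsilon)b+\varepsilon c_i$ and letting $\varepsilon\downarrow0$.

**Lemma A.1.** *In every equilibrium:*

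*(a) $b_i\ge c_i$ almost everywhere. Hence $m_i\ge0$, and $P\ge c$ almost everywhere.*

*(b) If $q_i(D)>q_i(D_0)$ for all $D>D_0$, then for every $D_1\in(D_0,K]$,*

$$\int_{(D_0,D_1]}fq_i\,dP\le\int_{D_0}^{D_1}f\,m_i\,dR_i .$$

*(c) If $q_i(D)<q_i(D_1)$ for all $D<D_1$, then for every $D_0\in[0,D_1)$,*

$$\int_{(D_0,D_1)}fq_i\,dP\ge\int_{D_0}^{D_1}f\,\big(P-c_i^+(q_i)\big)\,dR_i .$$

*Proof.* (a) Replace $b_i$ by $\max(b_i,c_i)$. Prices weakly rise, and any unit that is no longer sold costs at least the old price. The gain is strict whenever one of the firm's below-cost offers was marginal. This has positive probability if such offers have positive mass.

(b) Remove from the stack the first $\varepsilon$ units of firm $i$ dispatched after $D_0$. Reinsert them at position $D_1$ at price $P(D_1)$, relabeling the firm's units in order. Let $D_\varepsilon$ be the first demand with $q_i=q_i(D_0)+\varepsilon$. The hypothesis gives $D_\varepsilon\downarrow D_0$.

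For $D\in(D_\varepsilon-\varepsilon,D_1)$, the new price $\tilde P$ and rival output $\tilde R_i$ equal $P$ and $R_i$ evaluated at $\min(D+\varepsilon,D_1)$. For $D\in(D_0,D_\varepsilon-\varepsilon)$, they lie between the old values and these shifted values. Nothing else changes. With $\tilde q_i=D-\tilde R_i$, profit changes by

$$\tilde q_i(\tilde P-P)-\int_{\tilde q_i}^{q_i}\big(P-c_i(z)\big)dz .$$

Integrate against $f$ and divide by $\varepsilon$. The interval $(D_0,D_\varepsilon-\varepsilon)$ contributes $O(P(D_\varepsilon)-P(D_0))+O(D_\varepsilon-D_0)$, which tends to zero. By Fubini's theorem, the first term tends to the left side of (b). By dominated convergence, the second tends to the right side. The deviation is unprofitable, so (b) follows.

(c) Move the last $\varepsilon$ units dispatched before $D_1$ to position $D_0$, at price $P(D_0)$. Outside a vanishing interval to the left of $D_1$, price and rival output on $(D_0,D_1)$ are now evaluated at $\max(D-\varepsilon,D_0)$. The same computation shows that the loss from lower prices, per unit of $\varepsilon$, tends to the left side. The gain from extra sales tends to the right side. □

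**Lemma A.2.**

*(a) In every equilibrium, $q_iP'=m_i(1-\theta_i)$ at almost every $D$ with $\theta_i>0$.*

*(b) If the equilibrium is ex post, or if $N=2$, then $P$ is Lipschitz on $[a,K]$ for every $a>0$. If it is ex post, then $q_iP'\le m_i(1-\theta_i)$ almost everywhere.*

*(c) Conversely, let $q_i$ be nondecreasing, sum to $D$, and end at $K_i$. Let $P\ge0$ be absolutely continuous and strictly increasing, with $P(K)=\bar p$. Suppose that, almost everywhere,*

$$\big(P-c_i^+(q_i)\big)(1-\theta_i)\le q_iP'\le m_i(1-\theta_i),$$

*with the left inequality dropped when $q_i=K_i$. Then the offers $b_i(q_i(D))=P(D)$ form an ex post equilibrium.*

*Proof.* (a) If $\theta_i(D)>0$, Lemma A.1(b) applies with $D_0=D$, and Lemma A.1(c) applies with $D_1=D$. Apply Lebesgue differentiation to both. At almost every such $D$, $q_i(D)$ is a continuity point of $c_i$.

(b) In an ex post equilibrium, Lemma A.1(b) holds for every positive continuous $f$. Take $D_0$ to be the last zero of $q_i$ and $D_1=K$. Then $q_i\,dP\le m_i\,dR_i$ as measures on $(D_0,K]$. Some firm has $q_i(a)\ge a/N$, so $P$ is Lipschitz on $[a,K]$.

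For $N=2$, fix $a>0$ and a firm with $q_i(a)\ge a/2$. Let $[a,a']$ be the maximal interval, possibly a point, on which $q_i$ is constant. There the rival's output is strictly increasing, so Lemma A.1(b) for the rival gives $dP=0$ on $(a,a']$. From $a'$ on, Lemma A.1(b) applies to firm $i$. Hence $P(D)-P(a)=O((D-a)/a)$ for all $D>a$, which gives the claim.

(c) At demand $D$, a deviation selects a point $(R_i(x),P(x))$ on the rivals' supply curve. Prices below $P(0)$ are dominated by $P(0)$. The firm sells $z=D-R_i(x)$, and its profit has derivative

$$zP'(x)-\big(P(x)-c_i(z)\big)R_i'(x)$$

in $x$. For $x<D$ we have $z>q_i(x)$, and the left inequality makes this nonnegative. For $x>D$ we have $z<q_i(x)$, and the right inequality makes it nonpositive. So $x=D$ is optimal. □

The next two lemmas use the assumptions of Section 3. Write

$$M_t=\int_{Q_{t-1}}^{Q_t}(P-c_t)f\,dD,\qquad M=\sum_tM_t.$$

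By Lemma A.1(a), $P(Q_t)\ge c_{t+1}$ and $M_t\ge0$.

**Lemma A.3.** *Let $\delta>0$ be small, and consider an equilibrium with $M\le\delta^2$. Put $d_t=Q_t-\delta$. At demand $d_t$, only technologies $1,\dots,t$ are dispatched. Every firm that has dispatched some of technology $t$ by then satisfies*

$$w_t\,q_i(d_t)\le(1+O(\delta))M_t .$$

*Proof.* Since $P$ is nondecreasing, $P(d_t)-c_t=O(M_t/\delta)=O(\delta)$. Thus $P(d_t)<c_{t+1}$, which proves the first claim.

Let $D_0<d_t$ be the last demand with $q_i=z_{i,t-1}$, where $z_{i0}=0$. Apply Lemma A.1(b) with $D_1=Q_t$. The left side is at least

$$q_i(d_t)\big(f(Q_t)-O(\delta)\big)\big(P(Q_t)-P(d_t)\big)\ge(1-O(\delta))\,w_t\,q_i(d_t).$$

The right side is at most $\int_0^{Q_t}(P-c_t)^+f\,dD$, which equals $M_1$ when $t=1$. For $t\ge2$, the integrand vanishes before $d_{t-1}$. On $[d_{t-1},Q_{t-1}]$ we have $P-c_t\le P(Q_{t-1})-c_t=O(M_t)$. So the right side is at most $(1+O(\delta))M_t$. □

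**Lemma A.4.** *Fix $\alpha>0$. Suppose every firm has an identical twin, and every positive holding $k_{it}$ lies in $[\alpha/N,1/(\alpha N)]$. If $N$ is large enough, there is an equilibrium that dispatches in merit order.*

*Proof.* Constants in this proof may depend on $\alpha$. We may assume $\alpha<\min_t\kappa_t/2$.

*Quantities.* On stage $t$, meaning $D\in[Q_{t-1},Q_t]$, start from $q_i=z_{i,t-1}$. Let $U=\{i:q_i<z_{it}\}$, and let $y$ be the positive root of

$$\sum_{i\in U}(y-q_i)^+=y .$$

Set $\theta_i=(y-q_i)^+/y$ for $i\in U$, and $\theta_i=0$ otherwise. Twins move together, so at least two firms attain $\underline q=\min_Uq_i$, and $\theta_i\le1/2$.

If $\underline q>0$, the root is unique and lies in $(\underline q,2\underline q]$. It is Lipschitz and nondecreasing in the $q_i$, and it weakly rises when firms leave $U$.

If $n_0\ge2$ owners start at zero, begin by giving each of them $q_i=(D-Q_{t-1})/n_0$, so that $y=(D-Q_{t-1})/(n_0-1)$. Continue until $y=\alpha/N$. This *initial phase* ends in the first half of the stage.

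The system is therefore well defined and ends at $q_i=z_{it}$. The function $y$ is nondecreasing and $O(1/N)$. Outside an initial phase, $y\ge\alpha/N$. Any firm that has started selling technology $t$ has $q_i\le y$.

*Prices.* Starting from $P(K)=\bar p$, define backward on each stage

$$P(D)=c_t+\big(P(Q_t)-c_t\big)\exp\Big(-\int_D^{Q_t}\frac{dx}{y(x)}\Big).$$

Then $P$ is continuous and strictly increasing, with $P'=(P-c_t)/y$ and $P(0)=c_1$.

On the first half of each stage, $P-c_t$ is exponentially small in $N$. So is $P'$, because $y\ge\alpha/N$ except in an initial phase, where $P-c_t\propto(D-Q_{t-1})^{n_0-1}$ is convex. Put $\eta_t=P(Q_{t-1})-c_t$. If some owner of technology $t$ has no cheaper capacity, then $\eta_t=0$.

*Profit, unit by unit.* Let $R(p)$ be the rivals' supply, which is absolutely continuous, and let $\bar F(x)=\Pr(D>x)$. If firm $i$ offers $b$, with supply schedule $S$, its expected profit is

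$$\int_0^{K_i}\big(b(z)-c_i(z)\big)\bar F\big(z+R(b(z))\big)dz+\int_0^{\bar p}S(p)\,\bar F\big(S(p)+R(p)\big)dp .$$

Substitute $S\bar F(S+R)=\int_0^S[\bar F(z+R)-zf(z+R)]dz$ and interchange integrals. Profit becomes $\int_0^{K_i} u(z,b(z))\,dz$, where

$$\partial_bu(z,b)=-f(z+R(b))\,\big[(b-c_i(z))R'(b)-z\big].$$

It suffices to show that each unit's proposed offer maximizes $u(z,\cdot)$.

Offers below $c_1$ are dominated. Fix $z\in(z_{i,t-1},z_{it})$, let $q_i(D_z)=z$, and put

$$g=(P-c_t)(1-\theta_i)-zP'.$$

We must show that $g\le0$ before $D_z$, and that $\int_{D_z}^Df(z+R_i)\,g\ge0$ for every $D>D_z$.

*Stage $t$.* While $i\in U$, we have $g=P'(\min(q_i,y)-z)$. After it leaves $U$, we have $g=P'(y-z)$. Thus $g\le0$ before $D_z$ and $g\ge0$ afterward.

*Earlier stages.* Here $g\le0$ wherever $P\le c_t$. A higher price can occur only in stage $t-1$, and only if $\eta_t>0$. In that case firm $i$ owns cheaper capacity, so $z\ge\alpha/N$. Also $P'\ge(c_t-c_{t-1})/y$. Hence $zP'$ is bounded away from zero, and $g\le\eta_t-zP'<0$.

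*Later stages.* On the first half of stage $t+1$, we have $g\ge(c_{t+1}-c_t)/4$. This contributes a positive amount that is bounded away from zero as $N$ grows. Thereafter $g\ge-zP'$, which subtracts at most $z\bar p\max f=O(1/N)$. □

### A.2 Proof of Proposition 1

**Part 1.** We may assume that $\bar x$ is small. Otherwise the claim holds for large $L$, since $M\le\bar p$ and $H\ge\bar x\min_tw_t$.

Let $\gamma_t$ be the first demand at which all of technology $t$ is dispatched. We show by induction that

$$Q_t\le\gamma_t\le Q_t+O(\bar x).$$

The induction hypothesis gives $\gamma_s<Q_t$ for $s<t$. Since $\max_{s\le t}\gamma_s\ge Q_t$, it follows that $\gamma_t\ge Q_t$.

Let $i$ be an owner that finishes technology $t$ at $\gamma_t$. Before $\gamma_t$, we have $q_i<z_{it}\le x_t$ and $c_i^+(q_i)\le c_t$. Apply Lemma A.1(c) on $(Q_{t-1},\gamma_t)$, and add $\int f(P-c_t)\,dq_i$ to both sides. This gives

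$$\int_{Q_{t-1}}^{\gamma_t}f\,(P-c_t)\,dD\le\int_{(Q_{t-1},\gamma_t)}f\,dh,\qquad h=(P-c_t)\,q_i. \tag{A1}$$

On this interval $h$ is nondecreasing and $0\le h\le\bar px_t$. Therefore

$$\int_{Q_{t-1}}^{\gamma_t}(P-c_t)\,dD=O(x_t). \tag{A2}$$

Since $P\ge c_{t+1}$ beyond $Q_t$, we get $\gamma_t-Q_t=O(x_t)$. This completes the induction.

For $t<T$, apply (A2) for technology $t+1$ on $[\gamma_t,\gamma_{t+1}]$. This interval has length at least $\kappa_{t+1}/2$, so $P(\gamma_t)\le c_{t+1}+O(\bar x)$. The same bound is trivial for $t=T$. Hence

$$h\le x_t\big(c_{t+1}-c_t+O(\bar x)\big).$$

The Lipschitz condition gives $f(D)\le f(Q_t)+O(\gamma_t-D)+O(\bar x)$. By Fubini's theorem and (A2),

$$\int(\gamma_t-D)\,dh\le\int h\,dD=O(x_t^2).$$

The left side of (A1) is at least $M_t$, so $M_t\le x_t(w_t+O(\bar x))$. Sum over $t$.

**Part 2.** Constants may now depend on the original structure. Lemma A.4 gives existence, and Part 1 gives $nM\le H+O(1/n)$. So Lemma A.3 applies with $\delta=O(n^{-1/2})$.

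Consider the $n$ copies of an original firm that attains $x_t$. At demand $d_t$, exactly $\delta$ units of technologies $1,\dots,t$ remain undispatched in the industry. Some copy therefore has at most $\delta/n$ of them. For large $n$ it has started technology $t$, and it has $q_i(d_t)\ge(x_t-\delta)/n$. Lemma A.3 gives $nM_t\ge w_tx_t-O(\delta)$. □

### A.3 Proof of Proposition 2

Write $\kappa=(\kappa_1,\dots,\kappa_T)$. The set $\mathcal K(x)$ is compact, scales with $x$, and has a closed graph in $x$. Both it and its convex hull are closed under lowering coordinates toward zero. By Carathéodory's theorem and compactness, the minimum in (4) is attained. It is positive because feasibility requires $x_t\ge\kappa_t$.

**Part 1.** We may assume that $N$ is large and $M\le V/N$. Apply Lemma A.3 with $\delta=\sqrt{V/N}$.

Let $\hat k_{it}$ be the amount of technology $t$ that firm $i$ has dispatched at demand $d_t$. Then $\sum_i\hat k_{it}\ge\kappa_t-\delta$. Whenever $\hat k_{it}>0$,

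$$\sum_{s\le t}\hat k_{is}\le q_i(d_t)\le\xi_t:=(1+O(\delta))M_t/w_t .$$

So every $\hat k_i$ lies in $\mathcal K(\xi)$, and their sum lies in $\operatorname{conv}\mathcal K(N\xi)$. This set therefore contains $(1-O(\delta))\kappa$. Rescaling gives

$$V\le(1+O(\delta))\,N\sum_tw_t\xi_t=(1+O(\delta))\,NM .$$

**Part 2.** Let $x^*$ solve (4). No multiple $(1+\varepsilon)\kappa$ with $\varepsilon>0$ lies in $\operatorname{conv}\mathcal K(x^*)$, or we could reduce $x^*$. So $\kappa$ is a boundary point. By Carathéodory's theorem in a supporting hyperplane, $\kappa=\sum_j\lambda_jk^j$ for at most $T$ portfolios $k^j\in\mathcal K(x^*)$, with positive weights summing to one. No $k^j$ is zero, for the same reason.

Choose integers $n_j=\lambda_jN+O(1)$ that sum to $N$. Give each of $n_j$ firms the holdings

$$\frac{k^j_t\,\kappa_t}{\sum_l n_lk^l_t}=\big(1+O(1/N)\big)\frac{k^j_t}{N}.$$

This allocates all capacity, with $H\le V/N+O(N^{-2})$ and $\bar x=O(1/N)$. Lemma A.4 gives an equilibrium in merit order, and Proposition 1.1 bounds every equilibrium. □

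### A.4 Proof of Proposition 3

For a portfolio $k$, put $z_t=k_1+\dots+k_t$ and $\Psi(k)=\sum_tr_tk_tz_t$. If $\kappa=\sum_j\lambda_jk^j$ with $k^j\in\mathcal K(x)$, then

$$\sum_tw_tx_t=\sum_j\lambda_j\sum_tr_tk^j_tx_t\ge\sum_j\lambda_j\Psi(k^j). \tag{A3}$$

**Part 1.** With $r_{T+1}=0$,

$$2\Psi=\sum_t(r_t-r_{t+1})z_t^2+\sum_tr_tk_t^2,$$

which is convex when $r$ is nonincreasing. For $T=2$, $\Psi=r_1k_1^2+r_2k_1k_2+r_2k_2^2$ is convex when $r_2\le4r_1$. In either case, (A3) and Jensen's inequality give $V\ge\Psi(\kappa)=\sum_tw_tQ_t$. Equal division attains this value.

**Part 2.** For $s<t$ we have $r_t\ge2\sqrt{r_sr_t}$. Hence $\Psi(k)\ge(\sum_t\sqrt{r_t}\,k_t)^2$ on $\mathbb R_+^T$. Jensen's inequality gives $V\ge(\sum_t\sqrt{w_t\kappa_t})^2$. Giving technology $t$ to a fraction $\lambda_t\propto\sqrt{w_t\kappa_t}$ of the firms yields $x_t=\kappa_t/\lambda_t$, which attains the bound.

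In both parts, the construction in Appendix A.3 gives asymptotic optimality.

**Part 3.** Divide the technologies below $t$ equally. Give technology $t$ to a fraction $\lambda$ of the firms, and technology $t+1$ to the others. Use each later technology $s$ to raise the smallest portfolios to a common level. That level is at most the average size $Q_s$.

For the best $\lambda$, the objective minus its value under equal division is at most

$$2\sqrt{w_t\kappa_tw_{t+1}\kappa_{t+1}}-w_{t+1}\kappa_t.$$

This is negative when $r_{t+1}>4r_t$. By Proposition 1.2, equal division has $NM\to\sum_tw_tQ_t>V$. □

### A.5 Proof of Proposition 4

Fix a duopoly equilibrium. By Lemma A.2(b), $P$ is absolutely continuous on $[0,K]$. Define

$$E(D)=\int_0^DP,\qquad W(D)=\int_0^D\sum_im_i\theta_i=E-\sum_iC_i(q_i),\qquad A(D)=\int_0^DxP'(x)\,dx=DP-E .$$

**Step 1: $W\ge A$ everywhere.** With $j\ne i$, put

$$a_i=\frac{\big((q_i-q_j)^+\big)^2}{D},\qquad \Phi=m_1a_1+m_2a_2 .$$

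Then $\Phi\ge0$ and $\Phi(0+)=0$. Marginal costs are nondecreasing, so $d\Phi\le\sum_i(a_iP'+m_ia_i')\,dD$ as measures. It is enough to prove that, almost everywhere,

$$\sum_i(a_iP'+m_ia_i')\le\sum_im_i\theta_i-DP'. \tag{A4}$$

At the point considered, label the firms so that $q_1\ge q_2$. Put $u=(q_1-q_2)/D\in[0,1]$ and $s=\theta_1-\theta_2\in[-1,1]$. Then $a_1=Du^2$, $a_1'=2us-u^2$, and $a_2=a_2'=0$.

If $|s|=1$, Lemma A.2(a) for the expanding firm gives $P'=0$. Then (A4) holds because $a_1'\le1$ when $s=1$, and $a_1'\le0$ when $s=-1$.

If $|s|<1$, Lemma A.2(a) gives

$$m_1=DP'\,\frac{1+u}{1-s},\qquad m_2=DP'\,\frac{1-u}{1+s}.$$

The right side of (A4) is then $DP'(2s^2+2us)/(1-s^2)$. The left side is $DP'(2us+u^2s-u^3)/(1-s)$. Their difference is $DP'/(1-s^2)$ times

$$(1-u)\big[(2-u^2)s^2-u^2s\big]+u^3(1-s^2).$$

The bracket is nonnegative unless $0<s<u^2$. In that case the whole expression is at least $-(1-u)u^4+u^3(1-u^4)\ge0$. This proves (A4), and so $W-A\ge\Phi\ge0$.

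**Step 2: An identity.** Let $I(D)=\sum_iC_i(q_i)-\int_0^Dc\ge0$ be the excess production cost. Put

$$G=W-A+I=2E-DP-\int_0^Dc\ \ge0 .$$

The benchmark has $G=0$. Thus $e=\int_0^D(P-P^e)$ satisfies $2e-De'=G$, with $e'(K)=0$. Solving,

$$e(D)=D^2\Big[\frac{G(K)}{2K^2}+\int_D^K\frac{G(x)}{x^3}\,dx\Big]\ge0 .$$

Differentiate, integrate against $f$, and interchange integrals. This is legitimate because $0\le G(x)=O(x)$. The result is

$$\int_0^K(P-P^e)f\,dD=\frac{G(K)}{K^2}\int_0^KDf\,dD+\int_0^K\frac{G(x)}{x^3}\Big[2\int_0^xDf\,dD-x^2f(x)\Big]dx. \tag{A5}$$

Under (5), both terms are nonnegative. This proves sufficiency.

**Step 3: Necessity.** Suppose (5) fails. Then the bracket in (A5) is negative on some interval $[2\sigma-2\eta,2\sigma+2\eta]\subset(0,K)$.

Use two technologies with costs $0$ and $\varepsilon$. Firm 1 owns $\sigma+\eta$ cheap units and Firm 2 owns $\sigma-\eta$. Let both supply $\beta p$ until their output is $\sigma-\eta$. Continue up to $\bar p$ by solving

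$$\frac{dq_j}{dp}=\frac{q_i}{p-c_i(q_i)},\qquad j\ne i .$$

The solution depends continuously on $\beta$. Since $p$ is bounded away from zero on this second part, we have, uniformly for $\beta$ near $K/(2\bar p)$,

$$q_i=\beta p+O(\varepsilon),\qquad dq_i/dp=\beta+O(\varepsilon).$$

For small $\varepsilon$, we can therefore choose $\beta$ so that $q_1+q_2=K$ at $\bar p$. Let the terminal outputs be the firms' capacities. By Lemma A.2(c), this is an ex post equilibrium.

Here $W-A=\int(m_1-m_2)\,d(q_1-q_2)=O(\varepsilon^2)$. Also

$$I=\varepsilon\big[(q_1-\sigma-\eta)^++(q_2-\sigma+\eta)^+-(D-2\sigma)^+\big]=\varepsilon\big(\eta-|D/2-\sigma|\big)^++O(\varepsilon^2).$$

Both $W-A$ and $I$ vanish for $D\le2\sigma-2\eta$. So (A5) equals a negative multiple of $\varepsilon$ plus $O(\varepsilon^2)$. □

### A.6 Proof of Proposition 5

For any $N$, write

$$W=\int_0^K(P-c)\,dD=\int_0^K\sum_im_i\theta_i\,dD,\qquad A=\int_0^K(\bar p-P)\,dD .$$

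Then $\bar M/M=1+A/W$. Step 1 of Appendix A.5 and equation (2) give $\nu(2)=2$.

**Equal division can be beaten for $N\ge3$.** Set $K=\bar p=1$ and $P(D)=D^{3/2}$. Take a smooth $\varphi$ with compact support in $(0,1)$. Let

$$q_1=D/N+\varepsilon\varphi,\qquad q_2=D/N-\varepsilon\varphi,\qquad q_i=D/N\quad(i\ge3).$$

Define marginal costs by $c_i(q_i(D))=P-q_iP'/(1-\theta_i)$. At $\varepsilon=0$ this equals $\big(1-\frac{3}{2(N-1)}\big)P$. For small $\varepsilon$, the costs therefore lie in $(0,1)$ and are strictly increasing. Lemma A.2(c) gives an ex post equilibrium.

The quantity $A=\int DP'\,dD$ does not depend on $\varepsilon$. Expanding $W=\int P'\sum_iq_i\theta_i/(1-\theta_i)\,dD$ gives

$$W=\frac{A}{N-1}+\frac{2\varepsilon^2N^2}{(N-1)^2}\int_0^1P'\Big[\varphi\varphi'+\frac{D\varphi'^2}{N-1}\Big]dD+O(\varepsilon^3).$$

Substitute $\varphi=D^{-1/4}v(\log D)$ and integrate by parts. The integral becomes

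$$\frac32\int\Big[\frac{v'^2+v^2/16}{N-1}-\frac{v^2}{4}\Big]d\tau .$$

This is negative for a sufficiently slowly varying $v\not\equiv0$ with compact support in $(-\infty,0)$. Hence $A/W>N-1$.

**Lower bound.** In Example 2, put $n_0=N-2J$. Let each baseload firm supply $(p/9)^{1/(n_0-1)}$ on $[0,9]$. Let each firm in pair $t$ supply $(p-t^2)/(2t^2)$ on $[t^2,(t+1)^2]$.

We check Lemma A.2(c). Each firm satisfies its conditions with equality on its own price range. Before that range, the price is at most its cost. After that range, we need its capacity to be at most its margin times the slope of total supply.

On $[t^2,(t+1)^2]$, that slope is $1/t^2$. A baseload firm needs $1\le p/t^2$, which holds. A firm in pair $s<t$ has

$$\frac{p-s^2}{t^2}\ge1-\frac{s^2}{(s+1)^2}=\frac{2s+1}{(s+1)^2}\ge\frac{2s+1}{2s^2},$$

because $s\ge3$. So these schedules form an ex post equilibrium.

The baseload firms contribute $9$ to $W$, and pair $t$ contributes $(2t+1)^2/(2t^2)<3$. Thus $W\le3(J+3)$. Also $A+W=\int(\bar p-c)\ge n_0(J+3)^2$. Therefore

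$$\bar M/M\ge n_0(J+3)/3\ge N^2/24 .$$

**Upper bound.** Fix an ex post equilibrium. For $0<z\le K_i$, let $D_i(z)$ be the first demand with $q_i=z$. Put $p_i(z)=P(D_i(z))$ and $\mu_i(z)=p_i(z)-c_i^-(z)\ge0$. For $z>K_i$, put $D_i(z)=K$ and $p_i(z)=\bar p$. The quantities

$$W_i=\int_0^{K_i}\mu_i\,dz,\qquad A_i=\int_0^{K_i}(\bar p-p_i)\,dz$$

sum to $W$ and $A$, respectively.

Fix $\rho>1$ and $z\le K_i$. Let $Y=[D_i(z),D_i(\rho z)]$, $\ell=p_i(\rho z)-p_i(z)$, and $\mu=\mu_i(z)$. Suppose $\ell>0$. By Lemma A.2(b), $zP'\le m_i\le\ell+\mu$ almost everywhere on $Y$.

For each firm $j$, let $\ell_j(D)=\int_{D_i(z)}^D\theta_jP'$. The terminal values of the $\ell_j$ sum to $\ell$. The bound on $P'$ gives

$$q_j(D)\ge\frac{z\,\ell_j(D)}{\ell+\mu}.$$

Lemma A.2(b) also gives $m_j\theta_j\ge q_j\ell_j'$. Integrating and applying the Cauchy–Schwarz inequality,

$$\int_Y\sum_jm_j\theta_j\,dD\ge\frac{z\,\ell^2}{2N(\ell+\mu)}\ge\frac{z(\ell-\mu)}{2N}.$$

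Hence

$$z\big(p_i(\rho z)-p_i(z)\big)\le2N\int_Y\sum_jm_j\theta_j\,dD+z\mu_i(z),$$

which also holds trivially when $\ell=0$.

Integrate against $dz/z$ over $(0,K_i]$. The left side becomes $(1-1/\rho)A_i$. A given $D$ belongs to $Y$ only if $q_i(D)/\rho\le z\le q_i(D)$, and this set has $dz/z$-measure at most $\log\rho$. Therefore

$$(1-1/\rho)A_i\le2N(\log\rho)\,W+W_i .$$

Sum over $i$ and take $\rho=1+1/N$. This gives $A\le(N+1)(2N+1)W$, so $\bar M/M\le2N^2+3N+2$. □
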